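# Hybrid impulsive control of spacecraft rendezvous: a counterexample, a corrected trigger and an elementary stability proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the saturated impulsive rendezvous controller proposed by Seuret, Vazquez and Zaccarian for the Hill-Clohessy-Wiltshire model. Their main theorem asserts global asymptotic stability. It is false as stated, because a chaser parked on the target's orbit may never fire its radial thruster. We replace the two state conditions that trigger this thruster by one quadratic inequality and keep the rest of the controller. For the corrected loop we prove global asymptotic stability, for every saturation level and all timer thresholds in $(0,2)$. The proof uses no invariance principle and no reduction theorem. It also shows that the original loop is Lyapunov stable. When the radial timer threshold is below $3/4$, we determine which solutions of the original loop converge.

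## I. Introduction

Servicing, inspecting or resupplying a satellite starts with steering a chaser vehicle to it. Near a target on a circular orbit, the relative motion obeys the Hill-Clohessy-Wiltshire (HCW) equations [1], and a short burn acts as a bounded jump of the velocity. An autonomous controller must therefore choose both the size and the timing of its impulses.

Model predictive control makes these choices by online optimization, see e.g. [2]. Hybrid systems theory [3] was applied to impulsive rendezvous on elliptic orbits in [4]. More recently, [5] obtained regional stability of an event-triggered law from matrix inequalities, and [6] obtained convergence to a ball by hybrid feedback optimization. The closest work is that of Seuret, Vazquez and Zaccarian [7], who give three explicit saturated laws with independent timers. Their main result [7, Thm. 4] claims global asymptotic stability of the combined feedback. Its proof relies on well-posedness, two applications of hybrid invariance principles, and a reduction theorem from [8]. We know of no other proof and no earlier correction.

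That theorem cannot be proved as stated, since the target set is not even locally attractive (Proposition 1). This paper proves its full conclusion after two corrections. The state conditions that trigger the radial thruster are replaced, and the timer threshold $2$, which a reset timer never reaches, is excluded. The impulses, the timers, the other two triggers, the target set and the notion of solution are unchanged. The proof quotes no stability theorem. It rests on one argument, used twice: each firing removes a definite amount of energy, and the free rotation forces another firing as long as energy remains.

The coordinates, the energies, their decrease across jumps and the idea of removing the drift first all come from [7]. So does the observation that the out-of-plane oscillator must reach its jump set. The new trigger is a relative threshold, a standard device in event-triggered control [9], and quadratic triggers for the HCW model appear in [5].

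Section II describes the closed loop and gives the counterexample. Sections III and IV treat the out-of-plane and in-plane motions, and Section V combines them into the corrected theorem. Section VI, which the main proof does not use, returns to the original trigger. Section VII concludes.

## II. Problem Statement

### A. HCW model

Let $n>0$ be the orbital rate of the target, and let $r,v\in\mathbb R^3$ be the relative position and velocity. Between impulses,

$$\ddot r_x=3n^2r_x+2n\dot r_y,\qquad \ddot r_y=-2n\dot r_x,\qquad \ddot r_z=-n^2r_z .$$

We use the invertible change of in-plane coordinates of [7],

$$x=-3r_x-\tfrac2n v_y,\quad y=v_x,\quad \alpha=r_y-\tfrac2n v_x,\quad \beta=-6nr_x-3v_y,$$

and we write

$$p=nx,\quad a=\tfrac n2\alpha,\quad w=y-a,\quad e_\alpha=(p,y,a),\quad e_z=(nr_z,v_z).$$

The in-plane motion becomes

$$\dot p=ny,\qquad \dot y=-np,\qquad \dot a=\tfrac n2\beta,\qquad \dot\beta=0. \tag{1}$$

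We say that a vector *rotates freely* if its first two components turn about the origin at angular speed $n$ and its third component, if any, is constant. This motion preserves the Euclidean norm $|\cdot|$ and has period $2\pi/n$. Between impulses $e_z$ rotates freely, and so does $e_\alpha$ when $\beta=0$.

### B. Impulses and triggers

Fix $u_M>0$ and let $\operatorname{sat}(u)=\operatorname{sign}(u)\min\{|u|,u_M\}$. Then

$$u\operatorname{sat}(u)\ \ge\ \operatorname{sat}(u)^2=\min\{u^2,u_M^2\}. \tag{2}$$

The controller has three channels, labelled $z$, $\beta$ and $\alpha$. When they fire, they add $\operatorname{sat}(-v_z)$ to $v_z$, $\operatorname{sat}(\beta/3)$ to $v_y$, and $\operatorname{sat}(-w/2)$ to $v_x$, respectively. In the new coordinates, with unlisted variables unchanged,

$$\begin{aligned}
z:&\quad v_z^+=v_z-s, && s=\operatorname{sat}(v_z),\\
\beta:&\quad \beta^+=\beta-3s,\quad p^+=p-2s, && s=\operatorname{sat}(\beta/3),\\
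\alpha:&\quad y^+=y-s,\quad a^+=a+s, && s=\operatorname{sat}(w/2).
\end{aligned} \tag{3}$$

Channel $i$ has a timer $\tau_i\in[0,2]$. It is reset to $0$ when the channel fires, and flows according to

$$\dot\tau_i=\tfrac{n}{2\pi}\min\{1,\,2-\tau_i\}. \tag{4}$$

Channels $z$ and $\alpha$ also have logic variables $q_z,q_\alpha\in\{-1,1\}$, each of which changes sign exactly when its channel fires. The state $\xi$ collects all these variables, and $\mathbb X$ denotes the set in which it ranges.

Channel $i$ may fire when $\xi\in\mathcal D_i$. For given thresholds $\tau_i^M$, the jump sets of [7] are

$$\mathcal D_z=\{r_z(v_z-nr_z)\ge0,\ \ q_zv_z\ge0,\ \ \tau_z\ge\tau_z^M\},\qquad \mathcal D_\beta=\{\tau_\beta\ge\tau_\beta^M\},$$

$$\mathcal D_\alpha=\{(w-p)p\ge0,\ \ q_\alpha w\ge0,\ \ \tau_\alpha\ge\tau_\alpha^M\}. \tag{5}$$

We call this the *original loop*. The *corrected loop* is obtained by replacing (5) with

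$$\mathcal D_\alpha=\{2w^2\ge|e_\alpha|^2,\ \ \tau_\alpha\ge\tau_\alpha^M\}. \tag{6}$$

**Remark 1.** The text of [7] writes the along-track input as $-\beta/3$, whereas its displayed closed loop is $\beta^+=\beta-3\operatorname{sat}(\beta/3)$. We follow the displayed equation, since the other sign makes $|\beta|$ grow. Our counterexamples have $\beta=0$ and do not depend on this choice.

**Remark 2.** The value $\tau_i^M=2$ is allowed in [7]. By (4), a timer started at $0$ never reaches it, so that channel would never fire. **We assume throughout that all three thresholds lie in $(0,2)$.** The time $T_i$ that the timer takes to go from $0$ to $\tau_i^M$ is then positive and finite.

### C. Hybrid solutions

As in [7], the jump set is $\mathcal D=\mathcal D_z\cup\mathcal D_\beta\cup\mathcal D_\alpha$ and the flow set is $\mathcal C=\overline{\mathbb X\setminus\mathcal D}$. Solutions are understood as in [3]. They flow in $\mathcal C$, and at each jump they fire one channel whose jump set contains the state. They need not be unique. A solution is *maximal* if it cannot be extended. We call a channel *silent* on a time interval if it does not fire there.

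**Lemma 1.** *In either loop, every maximal solution has the following properties.*

*(i) Firings of channel $i$ are at least $T_i$ apart, and $\tau_i>\tau_i^M$ whenever the channel has been silent for longer than $T_i$.*

*(ii) The solution is defined for all $t\ge0$ and has finitely many jumps in bounded time.*

*(iii) The inequalities defining a set $\mathcal D_i$ cannot all hold strictly throughout a time interval of positive length.*

*Proof.* Item (i) follows from (4), and it bounds the number of jumps in bounded time. The flow is globally Lipschitz, and flows and jumps preserve $\mathbb X$. Hence a solution of bounded duration has a final point in $\mathbb X$, possibly as a limit. From there it can jump if the point lies in $\mathcal D$, and flow if it lies in the relatively open set $\mathbb X\setminus\mathcal D$. Such a solution is not maximal, which proves (ii).

A point where all the inequalities of $\mathcal D_i$ are strict is interior to $\mathcal D$ relative to $\mathbb X$, so it lies outside $\mathcal C$. By (ii), every interval of positive length contains an interval of flow. This proves (iii). ∎

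### D. Control objective and a counterexample

The set to be stabilized is

$$\mathcal A=\{\xi\in\mathbb X:\ \rho=0\},\qquad \rho=|e_z|+|\beta|+|e_\alpha| .$$

Up to constant factors, $\rho$ is the distance to $\mathcal A$. The set $\mathcal A$ is *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that solutions starting with $\rho\le\delta$ keep $\rho\le\varepsilon$. It is *globally asymptotically stable* if, in addition, $\rho\to0$ along every maximal solution. The latter property is what [7, Thm. 4] asserts for the original loop.

**Proposition 1.** *In the original loop, a solution starting with*

$$\beta=0,\qquad q_\alpha a>\sqrt{p^2+y^2} \tag{7}$$

*never fires channel $\alpha$ and keeps $a$ constant and nonzero. In particular, $\mathcal A$ is not locally attractive.*

*Proof.* By (1) and (3), $\beta$ stays zero, so channels $\beta$ and $z$ do not change $e_\alpha$. As long as channel $\alpha$ is silent, $q_\alpha$, $a$ and $p^2+y^2$ are therefore constant, and

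$$q_\alpha w\le\sqrt{p^2+y^2}-q_\alpha a<0 .$$

Thus the set (5) is never reached. States satisfying (7) exist arbitrarily close to $\mathcal A$. ∎

For example, a chaser at rest at $r=(0,d,0)$, with $d>0$ and $q_\alpha=1$, stays there forever. Starting with $q_\alpha=-1$ does not help if $d>4u_M/n$. The first radial impulse then produces $e_\alpha=(0,u_M,nd/2-u_M)$ and $q_\alpha=1$, which satisfy (7). With the values $n=0.0011$ rad/s and $u_M=0.2$ m/s of [7], this covers $d=1$ km. The invariance argument in the proof of [7, Thm. 3] overlooks such solutions, which stop visiting $\mathcal D_\alpha$.

**Remark 3.** Neither state condition in (5) can be kept as a requirement for firing. The proof above uses only $q_\alpha w\ge0$. As for $(w-p)p\ge0$, a parked state $p=y=0$, $a\ne0$ is a limit of states that violate it. Since $\mathcal C$ is closed, this condition alone also lets the chaser remain parked.

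## III. Convergence in the $z$ Direction

We first state the argument that serves both channel $z$ and channel $\alpha$.

**Lemma 2.** *Consider a maximal solution of either loop and a channel $i\in\{z,\alpha\}$. Suppose that, from some time on:*

*(a) $e_i$ rotates freely except at the firings of channel $i$;*

*(b) each of these firings satisfies $|e_i^+|^2\le|e_i|^2-\min\{|e_i|^2/4,\ u_M^2\}$.*

*Suppose also that:*

*(c) for either value of $q_i$, every nonzero orbit of the free rotation contains a point where the inequalities of $\mathcal D_i$, other than the timer inequality, are strict.*

*Then $e_i\to0$.*

*Proof.* We work after the time from which (a) and (b) hold. There $|e_i|$ is nonincreasing, with some limit $L$. We may assume that $e_i$ never vanishes, since otherwise $L=0$.

Suppose the channel were silent on an open interval longer than $T_i+2\pi/n$. After the first $T_i$ units of time the timer inequality is strict, and more than a full turn remains. By (c), all the inequalities of $\mathcal D_i$ are strict at some instant of that turn, and by continuity near that instant. This contradicts Lemma 1(iii).

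Hence the channel fires infinitely often. Passing to the limit in (b) gives $L^2\le L^2-\min\{L^2/4,u_M^2\}$, so $L=0$. ∎

**Theorem 1.** *Along every maximal solution of either loop, $|e_z|$ is nonincreasing and tends to zero.*

*Proof.* Condition (a) holds from the start. In $\mathcal D_z$ we have $r_zv_z\ge nr_z^2$. Hence $|v_z|\ge n|r_z|$, that is, $2v_z^2\ge|e_z|^2$. By (2) and (3), a firing gives

$$|e_z|^2-|e_z^+|^2=s(2v_z-s)\ge s^2\ge\min\{|e_z|^2/2,\ u_M^2\}.$$

This proves monotonicity and (b). For (c), the circle of radius $R>0$ contains the point $e_z=q_zR\,(1,2)/\sqrt5$, where $r_z(v_z-nr_z)>0$ and $q_zv_z>0$. Lemma 2 applies. ∎

The corrected trigger (6) is the in-plane counterpart of the inequality $2v_z^2\ge|e_z|^2$ used in this proof.

## IV. Convergence in the $(x,y)$ Plane

The drift $\beta$ disturbs $e_\alpha$ during flows and at its own firings. We show that it vanishes in finite time and add up its total effect. A subscript $0$ marks initial values, and

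$$N=\lceil|\beta_0|/(3u_M)\rceil .$$

### A. Finite-time convergence of $\beta$

**Theorem 2.** *Along every maximal solution of either loop, $|\beta|$ is nonincreasing and $\beta=0$ for $t>NT_\beta$. The magnitudes $|s|$ of the impulses of channel $\beta$ sum to $|\beta_0|/3$.*

*Proof.* By Lemma 1, the channel cannot be silent for longer than $T_\beta$, so it fires at least $N$ times by time $NT_\beta$. The variable $\beta$ changes only at firings of this channel, where

$$|\beta^+|=|\beta|-3|s|=\max\{|\beta|-3u_M,\ 0\}.$$

Thus $N$ firings bring $\beta$ to zero, and the sum of the terms $3|s|$ telescopes to $|\beta_0|$. ∎

### B. Convergence of $x,y,\alpha$

**Theorem 3.** *Along every maximal solution of either loop,*

$$|e_\alpha|\le|e_{\alpha,0}|+\Big(\tfrac23+\tfrac n2NT_\beta\Big)|\beta_0| . \tag{8}$$

*In the corrected loop, moreover, $e_\alpha\to0$.*

*Proof.* By (2) and (3), a firing of channel $\alpha$ gives

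$$|e_\alpha|^2-|e_\alpha^+|^2=2s(w-s)\ge2s^2=\min\{w^2/2,\ 2u_M^2\}. \tag{9}$$

So $|e_\alpha|$ can increase in only two ways. A firing of channel $\beta$ moves $e_\alpha$ by $2|s|$. A flow of duration $h$ rotates $e_\alpha$ and translates it by $(0,0,n\beta h/2)$. By Theorem 2, the lengths of these translations total at most $\frac23|\beta_0|$ and $\frac n2NT_\beta|\beta_0|$, respectively. The triangle inequality gives (8).

Now consider the corrected loop. Condition (a) of Lemma 2 holds for $t>NT_\beta$. Condition (b) follows from (9), since $w^2/2\ge|e_\alpha|^2/4$ on the set (6). For (c), every nonzero orbit contains a point with $p=0$ and $ay\le0$. At that point

$$w^2=(y-a)^2\ge y^2+a^2=|e_\alpha|^2>0,$$

so $2w^2>|e_\alpha|^2$. Lemma 2 gives $e_\alpha\to0$. ∎

## V. Stability of the Combined Feedback

Theorems 1–3 concern solutions of the complete closed loop, so it only remains to add their estimates.

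**Theorem 4.** *Let $n>0$, $u_M>0$ and $\tau_z^M,\tau_\beta^M,\tau_\alpha^M\in(0,2)$. For the corrected loop, with trigger (6), the set $\mathcal A$ is globally asymptotically stable. For the original loop, $\mathcal A$ is stable and all solutions are bounded.*

*Proof.* Maximal solutions exist for all time by Lemma 1. In either loop, $|e_z|$ and $|\beta|$ are nonincreasing. Together with (8) and $N\le1+\rho_0/(3u_M)$, this gives, at all times,

$$\rho\ \le\ \rho_0\left[\frac53+\frac{nT_\beta}{2}\Big(1+\frac{\rho_0}{3u_M}\Big)\right]. \tag{10}$$

The right-hand side tends to zero with $\rho_0$, which proves stability and boundedness. In the corrected loop, $e_z$, $\beta$ and $e_\alpha$ tend to zero by Theorems 1, 2 and 3. ∎

**Remark 4.** The proof also gives a rate for the corrected loop. For $t>NT_\beta$ and $i\in\{z,\alpha\}$, channel $i$ is never silent for longer than $T_i+2\pi/n$ while $e_i\ne0$. Each firing lowers $|e_i|^2$ by at least $u_M^2$ if $|e_i|\ge2u_M$, and multiplies it by at most $3/4$ otherwise. In view of (10), convergence is uniform over bounded sets of initial states, and it is eventually exponential.

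## VI. Trajectories of the Original Feedback

Proposition 1 shows that the original radial channel can stop firing too early. For short dwell times, including the value $\tau_\alpha^M=0.01$ simulated in [7], this is the only way in which convergence fails.

**Theorem 5.** *Let $\tau_\alpha^M\in(0,3/4)$ and $\tau_z^M,\tau_\beta^M\in(0,2)$. A maximal solution of the original loop converges to $\mathcal A$ if and only if channel $\alpha$ fires infinitely often or $e_\alpha=0$ from some time on.*

*Proof.* By Theorems 1 and 2, only $e_\alpha$ matters. We work with $t>NT_\beta$, where $|e_\alpha|$ is nonincreasing by (9). If channel $\alpha$ fires finitely often, then $|e_\alpha|$ is eventually constant and the claim follows.

Suppose it fires infinitely often, and let $(p_k,y_k,a_k)$ be the value of $e_\alpha$ just after the $k$th firing. By (9), the values of $w$ just before the firings tend to zero. So do the impulses, whence $a_{k+1}-a_k\to0$ and $y_k-a_k\to0$. Since $|p|\le|w|$ on the set (5), also $p_k\to0$. As $|e_\alpha|$ converges, so does $|a_k|$. Because $a_{k+1}-a_k\to0$, the sequence $a_k$ itself has a limit $c$. Therefore $(p_k,y_k,a_k)\to(0,c,c)$, and we must show that $c=0$.

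Let $\theta$ be $n$ times the time elapsed since the $k$th firing. As $k\to\infty$, the free rotation from $(p_k,y_k,a_k)$ converges uniformly in $\theta$ to the one from $(0,c,c)$. Along the latter,

$$w=-c(1-\cos\theta),\qquad (w-p)p=-c^2\sin\theta\,(1+\sin\theta-\cos\theta). \tag{11}$$

Assume $c\ne0$. The timer reaches its threshold at $\theta_0=2\pi\tau_\alpha^M<3\pi/2$. Choose $\theta_1$ with $\max\{\pi,\theta_0\}<\theta_1<3\pi/2$. At $\theta_1$, (11) gives $(w-p)p>0$ and $-cw>0$.

Since $q_\alpha$ alternates, it equals $-\operatorname{sign}(c)$ after every second firing. For all large $k$ of this kind, the three inequalities in (5) would be strict near $\theta_1$ if the channel stayed silent. By Lemma 1, the next firing thus occurs at an angle in $[\theta_0,\theta_1]$. On this interval $1-\cos\theta$ has a positive lower bound. By (11), $w$ does not tend to zero along these firings, a contradiction. ∎

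**Remark 5.** The bound $3/4$ cannot be raised. Let $\tau_\alpha^M\in[3/4,1]$, and start from $\beta=0$, $\tau_\alpha=0$ and $e_\alpha=(0,c,c)$ with $c\ne0$. The timer prevents firing for $\theta<3\pi/2$, and (11) gives $(w-p)p<0$ for $3\pi/2<\theta<2\pi$. The channel may therefore wait until $\theta=2\pi$, where $p=w=0$, and fire a zero impulse. Repeating this gives a solution that fires infinitely often and does not converge.

## VII. Conclusion

The rendezvous controller of [7] makes the target set stable but not attractive. Once its radial trigger is replaced by (6), global asymptotic stability holds for every saturation level and all timer thresholds in $(0,2)$. The proof needs only the energy lost at a firing, the periodicity of the free motion and the triangle inequality. The new trigger changes the firing times, and its effect on fuel consumption remains to be evaluated.
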